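\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\VaR}{\operatorname{VaR}}

\begin{document}
\title{Sharp tail bounds for two positively dependent risks,\\ and robust goal-reaching with background risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest possible value of $\PP(X+Y>s)$ when two risks have arbitrary given marginals and are known to be positively dependent. Total positivity, mutual stochastic increasingness and mutual right tail increasingness all give the same answer: in the worst case the risks enter their upper tails together and are \emph{independent} there. More generally, among models that are at least as right tail increasing, in both directions, as a given Archimedean copula, the problem reduces to a maximization over one scalar. This contains the Makarov--R\"uschendorf bound as an extreme case. For a restriction in one direction, and any reference copula with a positive density, the sharp bound solves a scalar differential equation under a continuity condition on the marginals. We then solve two robust goal-reaching problems with a positively dependent, unimodal background risk. Under conditions that cover the Black--Scholes market, no digital payoff is optimal, and we find a capped payoff that is. Under the expected value premium principle, a single reinsurance layer is optimal.

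\bigskip
\noindent{\bf Keywords:} Background risk; Dependence uncertainty; Goal-reaching; Makarov bounds; Positive dependence; Value-at-Risk
\end{abstract}

\section{Introduction}

An insurer that wants to stay solvent and a fund manager who wants to meet a target both care about one number, the probability that a total loss exceeds a threshold. The total usually consists of a risk that can be managed and a background risk that cannot. Their marginal distributions can be estimated, while their copula usually cannot. Chi, Xu and Zhuang (2022) therefore maximize the probability of reaching a goal under the worst of all copulas. They show that a digital option and a reinsurance layer, which are optimal without background risk, remain optimal. They leave open what happens when some information on the dependence is available.

The information most often available is the direction of the dependence: a large value of one loss is bad news about the other. This is formalized by total positivity (TP$_2$), stochastic increasingness or right tail increasingness (Lehmann 1966; Esary and Proschan 1972). Such assumptions are standard in the study of insurance with background risk (Dana and Scarsini 2007; Chi and Wei 2018). They exclude the unrestricted worst case of Makarov (1981) and R\"uschendorf (1982), in which the upper tails are countermonotonic. Comonotonicity is not the worst remaining case either, because a tail probability does not respect the convex order. What, then, is the worst that two positively dependent risks can do?

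Existing results concern other kinds of information. Williamson and Downs (1990) and Embrechts, H\"oing and Juri (2003) give the sharp bound under a pointwise lower bound on the copula, which includes positive quadrant dependence. That condition still permits almost countermonotonic tails, and it hardly improves the unrestricted bound at high confidence levels; see also Bignozzi, Puccetti and R\"uschendorf (2015). De Vecchi, Nendel and Vanduffel (2026) show that closeness to a reference model, in a distance or in a dependence measure, leaves the unrestricted bound unchanged far enough in the tail. Frandsen and Lefgren (2021) use mutual stochastic increasingness to bound the distribution of a \emph{difference} of two variables, which is a different problem. On the decision side, Fan and Xu (2026) study insurance with background risk under contamination of a reference law. Their utility is concave, so one coupling is least favorable for every contract. To our knowledge, the sharp bound for a sum has not been found under any of the three classical notions above.

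In this paper we find it, for arbitrary marginals. Let $X_p$ and $Y_p$ be independent and distributed as the upper tails of $X$ and $Y$ of probability $p$. If the copula has a TP$_2$ density, or each risk is stochastically increasing in the other, or each is merely right tail increasing in the other, then
\begin{equation}\label{intro}
\PP(X+Y>s)\le\max_{0<p\le1}\;p\,\PP(X_p+Y_p>s),
\end{equation}
and equality is attained in each class (Theorem~\ref{thm:pos}). Thus positive dependence replaces the countermonotonic tails of the classical solution by independent tails.

Formula \eqref{intro} follows from our main result, Theorem~\ref{thm:main}, in which the decision maker may also specify how strong the dependence is at least. The reference is any Archimedean copula, and the comparison is a version of the order of Av\'erous and Dortet-Bernadet (2000), imposed in both directions. The lower Fr\'echet copula as reference gives the classical problem, and independence gives \eqref{intro}. The admissible class need not be convex, and the proof does not use duality. It lowers a one-parameter family of copulas until it touches the given copula on the boundary of the failure set, in the spirit of the sliding method for elliptic equations (Berestycki and Nirenberg 1991). Theorem~\ref{thm:one} treats the comparison in one direction, for any reference with a positive density and under a continuity condition. For the independent reference, its upper bound can also be deduced from a multiple testing inequality of Blanchard and Roquain (2008).

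We then return to the two problems of Chi, Xu and Zhuang (2022), with a positively dependent and unimodal background risk. Their conclusion that the shape of the solution is preserved fails for the investor: under Assumption~\ref{as:port}, no digital payoff is optimal (Theorem~\ref{thm:port}). It survives for the insurer when the premium is proportional to the expected indemnity (Theorem~\ref{thm:re}).

Section~\ref{sec:frechet} proves the bounds and illustrates them. Sections~\ref{sec:port} and~\ref{sec:re} treat portfolio selection and reinsurance design. Section~\ref{sec:concl} concludes, and the appendix proves a dual formula used in both applications.

\subsubsection*{Notation}
``Increasing'' and ``decreasing'' are meant weakly. We write $F_X^{-1}$ for the left-continuous quantile function of $X$, $\VaR_\alpha(X):=F_X^{-1}(\alpha)$ and $q_X(u):=F_X^{-1}(1-u)$. Thus $q_X$ is decreasing and right-continuous. A copula and the measure it induces are denoted by the same letter, $\Pi(u,v):=uv$, and $|\cdot|$ is Lebesgue measure. A set $D\subseteq(0,1)^2$ is a \emph{lower set} if $(u,v)\in D$ implies $(0,u]\times(0,v]\subseteq D$. Standard facts on copulas can be found in Nelsen (2006).

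\section{Fr\'echet problems under positive dependence}\label{sec:frechet}

\subsection{Model setting}

We represent two losses with given marginals as $X=q_X(U)$ and $Y=q_Y(V)$, where $(U,V)$ has distribution function $C$. So $C$ is a survival copula of $(X,Y)$, and small values of $U$ and $V$ mean large losses. We have
\begin{equation}\label{D}
\PP(X+Y>s)=C(D),\qquad D=\{(u,v)\in(0,1)^2:q_X(u)+q_Y(v)>s\},
\end{equation}
and $D$ is an open lower set. We shall maximize $C(D)$ for every open lower set $D$.

\begin{defn}\label{def:order}
For copulas $C$ and $C_0$, write $C\succeq C_0$ if, for all $0<u<u'\le1$ and $v,w\in[0,1]$,
\begin{equation}\label{order}
C(u,v)<C_0(u,w)\quad\Longrightarrow\quad C(u',v)\le C_0(u',w).
\end{equation}
\end{defn}

The relation $C\succeq\Pi$ says that $C(u,v)/u$ is decreasing in $u$. For continuous marginals this means that $\PP(Y>y\mid X>x)$ is increasing in $x$, that is, $Y$ is right tail increasing in $X$. In general, \eqref{order} says that $Y$ is at least as right tail increasing in $X$ under $C$ as under $C_0$.

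Let $\varphi:[0,1]\to[0,\infty]$ be an Archimedean generator: continuous, convex and strictly decreasing, with $\varphi(1)=0$. Set $\varphi^{-1}(x):=0$ for $x\ge\varphi(0)$, and let
\[
A_\varphi(u,v):=\varphi^{-1}(\varphi(u)+\varphi(v)),\qquad
\cC_\varphi:=\{C: C\succeq A_\varphi\text{ and }C^\top\succeq A_\varphi\},
\]
where $C^\top(u,v):=C(v,u)$. Three cases are of particular interest.

\begin{itemize}
\item If $\varphi(t)=1-t$, then $A_\varphi(\cdot,w)$ has slope one wherever it is positive. Hence $\cC_\varphi$ contains every copula.
\item If $\varphi(t)=-\log t$, then $\cC_\varphi$ is the class in which each risk is right tail increasing in the other. We denote it by $\cC_+$. A TP$_2$ density implies mutual stochastic increasingness, which implies membership in $\cC_+$ (Nelsen 2006, Section 5.2).
\item If $\varphi'(t)=-t^{-\theta}$, then $A_\varphi$ is the Clayton copula with cross-ratio $\theta\ge0$ (Oakes 1989). The class contains every copula that is smooth and positive on $(0,1)^2$ and has cross-ratio $C\,\partial_{12}C/(\partial_1C\,\partial_2C)\ge\theta$. Indeed, this inequality makes $\varphi\circ C$ submodular, which gives \eqref{order}.
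\end{itemize}

\subsection{Optimal solutions}

For $p\in(0,1]$ define
\begin{equation}\label{Cp}
C_p(u,v):=\begin{cases}\varphi^{-1}\big(\varphi(u)+\varphi(v)-\varphi(p)\big),&(u,v)\in[0,p]^2,\\ \min\{u,v\},&\text{otherwise.}\end{cases}
\end{equation}
This is the ordinal sum of the Archimedean copula with generator $\varphi(p\,\cdot)-\varphi(p)$ and the comonotonic copula. The former is the tail copula of $A_\varphi$ studied by Juri and W\"uthrich (2002). Note that $C_p(u,v)$ is jointly continuous in $(p,u,v)$.

Let $\varphi'$ be the right derivative of $\varphi$. For $0<c\le t<1$ put
\[
\Lambda(t,c):=\varphi'(t)/\varphi'(c),\qquad \Lambda(t,0):=0.
\]
By convexity of $\varphi$, the function $\Lambda(t,c)$ is increasing in $c$.

\begin{lemma}\label{lem:slope}
Let $v\in(0,1)$.
\begin{enumerate}
\item[(i)] If $C\in\cC_\varphi$, then $\partial_1C(u,v)\le\Lambda(u,C(u,v))$ for almost every $u\in(0,1)$.
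\item[(ii)] $C_p\in\cC_\varphi$, and $\partial_1C_p(u,v)=\Lambda(u,C_p(u,v))$ for almost every $u\in(0,p)$.
\end{enumerate}
The same statements hold with the two coordinates interchanged.
\end{lemma}

\begin{proof}
(i) Take $u$ at which the derivative exists, and let $c=C(u,v)$. If $c=0$, the derivative is zero. If $0<c<u$, then for each $c'\in(c,u)$ there is a $w$ with $A_\varphi(u,w)=c'$. Applying \eqref{order} and letting $c'\downarrow c$ gives
\[
C(u',v)\le\varphi^{-1}\big(\varphi(c)+\varphi(u')-\varphi(u)\big),\qquad u'\ge u .
\]
This also holds when $c=u$. The two sides agree at $u'=u$, and comparing right derivatives proves (i).

(ii) We have $C_p(\cdot,v)=\min\{v,A_\varphi(\cdot,w_0)\}$, where $\varphi(w_0)=(\varphi(v)-\varphi(p))_+$. If $C_p(u,v)<A_\varphi(u,w)$, then either $v<A_\varphi(u,w)$ or $w_0<w$. In both cases $C_p(u',v)\le A_\varphi(u',w)$ for $u'>u$. Since $C_p$ is symmetric, $C_p\in\cC_\varphi$. The equality follows by differentiating \eqref{Cp}; for $v>p$ it reads $1=\Lambda(u,u)$.
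\end{proof}

A \emph{staircase} is a set
\begin{equation}\label{stair}
E=\bigcup_{i=1}^n(0,u_i]\times(0,v_i],\qquad 0<u_1<\dots<u_n<1,\quad 1>v_1>\dots>v_n>0 .
\end{equation}
Every nonempty open lower set is an increasing union of staircases, namely those generated by finitely many of its rational points. We can now prove the main result.

\begin{thm}\label{thm:main}
For every Archimedean generator $\varphi$ and every open lower set $D$,
\[
\sup_{C\in\cC_\varphi}C(D)=\sup_{0<p\le1}C_p(D).
\]
\end{thm}

\begin{proof}
The inequality ``$\ge$'' follows from Lemma~\ref{lem:slope}(ii). For the converse, fix $C\in\cC_\varphi$ and a staircase $E\subseteq D$ as in \eqref{stair}. It suffices to find $p$ with $C(E)\le C_p(E)$. Let $\Gamma$ be the upper boundary of $E$, a compact polygonal path from $(0,v_1)$ to $(u_n,0)$.

\emph{Step 1: a touching point.} For small $r$ the square $[0,r]^2$ misses $\Gamma$, so $C\le\min\{u,v\}=C_r$ on $\Gamma$. By continuity we may define
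\[
p:=\max\{r\in(0,1]: C\le C_r\text{ on }\Gamma\}.
\]
We claim that there is a point $z=(u^*,v^*)\in\Gamma\cap[0,p]^2$ with $C(z)=C_p(z)$. If $p=1$, take $z=(0,v_1)$. If $p<1$, then for each $r\in(p,1]$ there is $z_r\in\Gamma$ with $C(z_r)>C_r(z_r)$. This forces $z_r\in[0,r]^2$, because $C_r=\min\{u,v\}$ elsewhere. Any limit point of $z_r$ as $r\downarrow p$ has the required properties.

\emph{Step 2: splitting at that point.} No point of $E$ has both $u>u^*$ and $v>v^*$. Hence $E$ is the union of $E\cap\{u\le u^*\}$ and $E\cap\{v\le v^*\}$, and these sets intersect in $(0,u^*]\times(0,v^*]$. Let $\gamma(u)$ be the height of $E$ at $u$, and $\delta(v)$ its width at $v$. Both are step functions, and copulas are Lipschitz. So every copula $K$ satisfies
\begin{equation}\label{split}
K(E)=\int_0^{u^*}\partial_1K(u,\gamma(u))\dd u+\int_0^{v^*}\partial_2K(\delta(v),v)\dd v-K(z).
\end{equation}

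\emph{Step 3: comparison.} For almost every $u<u^*$ we have $u<p$ and $(u,\gamma(u))\in\Gamma$. Lemma~\ref{lem:slope} and the monotonicity of $\Lambda$ give
\[
\partial_1C(u,\gamma(u))\le\Lambda\big(u,C(u,\gamma(u))\big)\le\Lambda\big(u,C_p(u,\gamma(u))\big)=\partial_1C_p(u,\gamma(u)).
\]
The second integrands in \eqref{split} are ordered in the same way, and the last terms agree by Step 1. Therefore $C(E)\le C_p(E)$.
\end{proof}

For $\varphi(t)=1-t$, the copula $C_p$ makes the upper $p$-tails countermonotonic, and we recover the worst cases of Makarov (1981) and R\"uschendorf (1982). For $\cC_+$ the result is as follows.

\begin{thm}\label{thm:pos}
Let $D$ be an open lower set and $\gamma(u):=|\{v:(u,v)\in D\}|$. Then
\begin{align}
\max_{C\in\cC_+}C(D)&=\max_{0<p\le1}\frac{|D\cap(0,p)^2|}{p}\label{primal}\\
&=\min\Big\{a+b:\ a,b\in[0,1],\ \int_a^1(\gamma(u)-b)_+\dd u\le ab\Big\}.\label{dual}
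\end{align}
The maximum is attained by a copula with a TP$_2$ density. It is therefore also the maximum under total positivity and under mutual stochastic increasingness.
\end{thm}

\begin{proof}
We may assume $D\ne\emptyset$. Let $H(p):=|D\cap(0,p)^2|$. The ratio $H(p)/p$ is continuous and at most $p$, so it has a maximizer in $(0,1]$. For $\varphi=-\log$, the copula $C_p$ has density $1/p$ on $(0,p)^2$ and puts its remaining mass on the diagonal. Let $\tau:=\sup\{t:(t,t)\in D\}$. Then $C_p(D)=H(p)/p$ for $p\ge\tau$, and $C_p(D)=\tau=H(\tau)/\tau$ for $p<\tau$. So Theorem~\ref{thm:main} shows that the supremum over $\cC_+$ is the right-hand side of \eqref{primal}.

For a maximizing $p$, consider the copula with density $1/p$ on $(0,p]^2$, density $1/(1-p)$ on $(p,1)^2$, and density zero elsewhere. This density is TP$_2$ and gives $D$ mass at least $H(p)/p$. Finally, \eqref{dual} is Lemma~\ref{lem:dual}.
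\end{proof}

\begin{coro}\label{cor:var}
For arbitrary marginals, let $X_p:=q_X(pU')$ and $Y_p:=q_Y(pV')$, where $U'$ and $V'$ are independent and uniform on $(0,1)$. Over each of the three classes in Theorem~\ref{thm:pos}, the bound \eqref{intro} holds and is attained, and for $\alpha\in(0,1)$,
\[
\sup\VaR_\alpha(X+Y)=\sup_{1-\alpha<p\le1}\VaR_{1-(1-\alpha)/p}(X_p+Y_p).
\]
\end{coro}

\begin{proof}
For $D$ in \eqref{D} we have $|D\cap(0,p)^2|=p^2\,\PP(X_p+Y_p>s)$, which gives the first claim. The second follows because $\VaR_\alpha(Z)>s$ if and only if $\PP(Z>s)>1-\alpha$.
\end{proof}

\begin{remark}
The unrestricted bound is \eqref{dual} with $ab$ replaced by $0$: the two strips $\{u\le a\}$ and $\{v\le b\}$ must cover $D$. Under positive dependence, the strips may leave uncovered an area as large as their overlap.
\end{remark}

Sometimes one assumes only that the background risk increases with the primary risk, and nothing in the reverse direction. The answer is then different, and the reference need not be Archimedean. For example, it may be a Gaussian or Student copula.

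\begin{thm}\label{thm:one}
Let $C_0$ be a copula with a positive density $c_0$, and put $h(u,w):=\int_0^uc_0(r,w)\dd r$. Let $D$ be an open lower set whose width $\delta(v):=|\{u:(u,v)\in D\}|$ is continuous on $(0,1)$, and extend $\delta$ continuously to $[0,1]$. Then $\max_{C\succeq C_0}C(D)=y(1)$, where $y$ is the unique absolutely continuous solution of
\begin{equation}\label{ode}
y'(w)=h\big(\delta(y(w)),w\big),\qquad y(0)=0 .
\end{equation}
\end{thm}

For $D$ in \eqref{D}, the width is continuous whenever $F_X$ and $q_Y$ are.

\begin{proof}
For almost every $w$, the right-hand side of \eqref{ode} lies in $[0,1]$ and is continuous and decreasing in $y$. A solution exists by Carath\'eodory's theorem. If $m$ is absolutely continuous with $m(0)=0$ and $0\le m'\le h(\delta(m),w)$, then $(m-y)_+$ has nonpositive derivative, so $m\le y$. In particular, the solution is unique.

\emph{Upper bound.} Let $C\succeq C_0$ and let $E\subseteq D$ be a staircase as in \eqref{stair}, with $v_{n+1}:=0$. Since $C_0(u,\cdot)$ is continuous and strictly increasing, \eqref{order} remains true with ``$\le$'' in its hypothesis, and we can define $w_i^-\le w_i^+$ by
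\[
C_0(u_i,w_i^-)=C(u_i,v_{i+1}),\qquad C_0(u_i,w_i^+)=C(u_i,v_i).
\]
By \eqref{order}, $C(u_{i+1},v_{i+1})\le C_0(u_{i+1},w_i^-)$, that is, $w_{i+1}^+\le w_i^-$. Let $m(0)=0$, let $m'(w)=h(u_i,w)$ on each $(w_i^-,w_i^+)$, and let $m'=0$ elsewhere. Over the $i$th interval, $m$ increases by $C(u_i,v_i)-C(u_i,v_{i+1})\le v_i-v_{i+1}$. Hence $m(1)=C(E)$. Moreover, on the $i$th interval $m\le v_i$, so that $\delta(m)\ge u_i$. Thus $m'\le h(\delta(m),w)$, and $C(E)\le y(1)$.

\emph{Attainment.} Let $(U,W)\sim C_0$ and $B:=\{U<\delta(y(W))\}$. By \eqref{ode}, $\PP(B,\,W\le w)=y(w)$. With $k(u):=\PP(B^c,\,U\le u)$, define
\[
V:=y(W)\one_B+\big(y(1)+k(U)\big)\one_{B^c}.
\]
Then $V$ is uniform, and $(U,V)\in D$ almost surely on $B$. So the copula $C$ of $(U,V)$ has $C(D)\ge y(1)$. Since $\delta\circ y$ is decreasing, $V$ is increasing in both $U$ and $W$. For fixed $v$, the event $\{V\le v\}$ is therefore almost surely $\{W\le\beta(U)\}$ for a decreasing function $\beta$. If $C(u,v)<C_0(u,w)$, then $\beta(r)<w$ for some $r\le u$, and hence for all $r>u$. It follows that $C(u',v)-C(u,v)\le C_0(u',w)-C_0(u,w)$ for $u'>u$. Thus $C\succeq C_0$.
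\end{proof}

\begin{remark}\label{rem:harm}
For $C_0=\Pi$ the bound is $\sup\{v\in[0,1]:\int_0^v\mathrm{d}t/\delta(t)\le1\}$. In this case the construction makes $V$ stochastically increasing in $U$. So the bound is also sharp when $Y$ is assumed to be stochastically increasing in $X$.
\end{remark}

\subsection{Numerical examples}

Let $X$ and $Y$ be standard exponential, $s\ge1$ and $t:=e^{-s/2}$. Then $D=\{uv<t^2\}$, and $|D\cap(0,p)^2|=t^2(1+2\log(p/t))$ for $p\ge t$. The maximum in \eqref{primal} is at $p=t\sqrt e$. Table~\ref{tab} compares the results; its second row is the bound of Williamson and Downs (1990). Without information, the tail probability can be twice the comonotonic one. In $\cC_+$ the largest ratio is $2/\sqrt e\approx1.21$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Information & Worst $\PP(X+Y>s)$ & Worst $\VaR_{0.995}$\\ \hline
None & $2t$ & 11.98\\
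Positive quadrant dependence & $2t-t^2$ & 11.98\\
$Y$ stochastically increasing in $X$ (Remark~\ref{rem:harm}) & $t\sqrt{2-t^2}$ & 11.29\\
$\cC_+$ or TP$_2$ (Theorem~\ref{thm:pos}) & $2t/\sqrt e$ & 10.98\\
Comonotonicity & $t$ & 10.60\\ \hline
\end{tabular}
\caption{Worst cases for two standard exponential risks.}\label{tab}
\end{table}

Next let $\PP(X>x)=\PP(Y>x)=x^{-\nu}$ for $x\ge1$, and take $\varphi(t)=t^{-1/\nu}-1$. If $z:=sp^{1/\nu}-2\ge0$, integration gives
\[
C_p(D)=s^{-\nu}\Big(\frac{2+z}{1+z}\Big)^{\nu}\Big(1+\frac{\nu z}{1+z}\Big),
\]
and $C_p(D)$ is constant for smaller $p$. The maximum is at $z=1/\nu$. For $s\ge2+1/\nu$, the sharp bound over $\cC_\varphi$ is therefore $\big(\frac{1+2\nu}{1+\nu}\big)^{1+\nu}s^{-\nu}$. When $\nu=1$ this is $2.25/s$, against $4/s$ without information and $2/s$ under comonotonicity.

\section{Portfolio selection}\label{sec:port}

\subsection{Model setting}

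As in He and Zhou (2011) and Chi, Xu and Zhuang (2022), the market is complete, with an integrable pricing kernel $\rho>0$. An investor with capital $x_0>0$ can obtain any payoff $X\ge0$ with $\EE[\rho X]\le x_0$. The investor also bears a background loss $Y$ and has a goal $\xi$. All that is known about the dependence is that the financial loss $-X$ and the background loss have a survival copula $C\in\cC_+$. The problem is
\begin{equation}\label{port}
\min_{X\ge0,\ \EE[\rho X]\le x_0}\varepsilon(X),\qquad \varepsilon(X):=\max_{C\in\cC_+}\PP(X-Y<\xi).
\end{equation}
By Theorem~\ref{thm:pos}, the two smaller classes lead to the same problem.

\begin{assmp}\label{as:port}
The kernel $\rho$ is atomless, with essential infimum $0$ and essential supremum $\infty$. The variable $Y+\xi$ is nonnegative and has a bounded density $f$. For some $m\ge0$, $f$ is increasing on $[0,m)$ and is continuous and strictly decreasing on $[m,\infty)$.
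\end{assmp}

The first condition holds in a Black--Scholes market with a nonzero risk premium. Let $S(x):=\PP(Y+\xi>x)$, so that $S>0$ and $S(0)=1$. Let $J$ be the inverse of $f$ on $[m,\infty)$, with $J(z):=m$ for $z>f(m)$.

\subsection{Optimal solutions}

If $X$ has quantile function $G$, then the failure set has height $\gamma(u)=S(G(u))$ for almost every $u$, and $\varepsilon(X)$ is given by \eqref{primal} and \eqref{dual}. Taking $p=1$ shows that $\varepsilon(X)\ge\EE[S(X)]$, which is the failure probability under independence. If two sets have heights $\gamma$ and $\tilde\gamma$, their ratios in \eqref{primal} differ by at most
\begin{equation}\label{cont}
\min\{p,\|\gamma-\tilde\gamma\|_1/p\}\le\|\gamma-\tilde\gamma\|_1^{1/2}.
\end{equation}

\begin{lemma}\label{lem:ind}
Under Assumption~\ref{as:port}, if $0\le X\le\kappa$ and $\EE[S(X)]\le\PP(X=0)+S(\kappa)$, then $\varepsilon(X)=\EE[S(X)]$.
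\end{lemma}

\begin{proof}
Choose $a\in[0,\PP(X=0)]$ and $b\in[0,S(\kappa)]$ with $a+b=\EE[S(X)]$. Then
$\int_a^1(S(G(u))-b)_+\dd u=\EE[S(X)]-a-b(1-a)=ab$, so \eqref{dual} gives $\varepsilon(X)\le a+b$.
\end{proof}

\begin{thm}\label{thm:port}
Under Assumption~\ref{as:port}, Problem \eqref{port} has an optimal payoff of the form
\begin{equation}\label{Xstar}
X^*=\min\{\kappa,J(\lambda\rho)\}\,\one_{\{\rho\le c\}},\qquad \kappa,\lambda\in(0,\infty),\quad c\in(0,\infty],
\end{equation}
which satisfies
\begin{equation}\label{ident}
\varepsilon(X^*)=\EE[S(X^*)]=\PP(X^*=0)+S(\kappa).
\end{equation}
No digital payoff, that is, no multiple of an indicator, is optimal.
\end{thm}

\begin{proof}
\emph{Step 1: existence.} Let $U:=1-F_\rho(\rho)$. The objective depends only on the law of $X$. By the Hardy--Littlewood inequality we may therefore take $X=G(U)$, at cost $\int_0^1Gq_\rho$. Every feasible $G$ satisfies $G(u)\le x_0/\int_u^1q_\rho$. Helly's theorem, Fatou's lemma and \eqref{cont} now yield an optimal $G$. Denote the optimal value by $\varepsilon^*$.

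By Lemma~\ref{lem:ind}, a digital that pays $\kappa>0$ with probability $1-r$ has
\begin{equation}\label{digital}
\varepsilon(X)=\EE[S(X)]=r+S(\kappa)-rS(\kappa).
\end{equation}
Any $\kappa$ is affordable for $r$ close to $1$, so $\varepsilon^*<1$.

\emph{Step 2: the form of a solution.} Let $(a,b)$ attain \eqref{dual} for $G$. Then $a+b<1$, and $b>0$ because $S>0$. Choose $\kappa\in(0,\infty)$ with $S(\kappa)=b$. The shape of $f$ implies that $f(x-)$ and $f(x+)$ are positive whenever $S(x)<1$, and in particular at $x=\kappa$.

For $z>0$, let $x(z)$ be the largest minimizer of $S(x)+zx$ on $[0,\kappa]$. The function $x(\cdot)$ is decreasing. It equals $0$ for $z>\sup f$. It equals $\kappa$ for small $z$, since the averages of $f$ over the intervals $[x,\kappa]$ are bounded away from zero. Outside a countable set of $z$, the minimizer is unique and $x(\cdot)$ is continuous. The function $S$ is concave on $[0,m]$ and convex on $[m,\infty)$, so a unique minimizer is either $0$ or $\min\{\kappa,J(z)\}$.

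Set $x(0):=\kappa$ and $G_\lambda(u):=x(\lambda q_\rho(u))\one_{\{u>a\}}$, which is increasing in $u$. Since $\rho$ is atomless, the cost of $G_\lambda$ is continuous in $\lambda\ge0$, and it tends to $0$ as $\lambda\to\infty$. Take $\lambda=0$ if $G_0$ is affordable. Otherwise take $\lambda>0$ for which the cost is $x_0$. Comparing $G_\lambda(u)$ with $\min\{G(u),\kappa\}$ in the definition of $x(\cdot)$, we get
\[
\int_a^1(S(G_\lambda)-b)_+\le\int_a^1(S(G)-b)_++\lambda\Big(\int_a^1Gq_\rho-x_0\Big)\le ab .
\]
By \eqref{dual}, $X^*:=G_\lambda(U)$ is optimal. It has the form \eqref{Xstar} if $\lambda>0$, and is a digital if $\lambda=0$.

\emph{Step 3: a necessary condition.} Let $X$ be optimal and let $\kappa'>0$ satisfy $S(\kappa')<1$. Suppose that $X\le\kappa'$, with equality on $\{\rho\le c_1\}$ for some $c_1>0$. We claim that
\begin{equation}\label{nec}
\EE[S(X)]\ge\PP(X=0)+S(\kappa').
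\end{equation}
Suppose not. For small $c_2\in(0,c_1)$, put $B_1:=\{c_2<\rho\le c_1\}$, $B_2:=\{\rho\le c_2\}$ and
\[
X_\eta:=X+\eta\Big(\frac{\one_{B_2}}{\EE[\rho\one_{B_2}]}-\frac{\one_{B_1}}{\EE[\rho\one_{B_1}]}\Big).
\]
For small $\eta\ge0$, this payoff is feasible and $\PP(X_\eta=0)=\PP(X=0)$. The strict inequality opposite to \eqref{nec} persists, with $\kappa'$ replaced by the maximum of $X_\eta$. So $\varepsilon(X_\eta)=\EE[S(X_\eta)]$ by Lemma~\ref{lem:ind}. The right derivative of this quantity at $\eta=0$ is
\[
\frac{f(\kappa'-)}{\EE[\rho\mid B_1]}-\frac{f(\kappa'+)}{\EE[\rho\mid B_2]},
\]
which is negative for small $c_2$. This contradicts optimality and proves \eqref{nec}.

\emph{Step 4: conclusion.} Suppose that a digital is optimal. We may take it to be $\kappa'\one_{\{U>r\}}$, and $\varepsilon^*<1$ gives $r<1$ and $S(\kappa')<1$. If $r>0$, then \eqref{digital} contradicts \eqref{nec}. If $r=0$, consider the digital $\kappa_t\one_{\{U>t\}}$ of the same cost. Since $\rho$ is unbounded, $(\kappa_t-\kappa')/t\to\infty$ as $t\downarrow0$. Hence $t+S(\kappa_t)<S(\kappa')$ for small $t$, which again contradicts optimality.

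Thus no digital is optimal, and $\lambda>0$ in Step 2. Step 3 applies to $X^*$ with $\kappa'=\kappa$ and gives
\[
\varepsilon^*\ge\EE[S(X^*)]\ge\PP(X^*=0)+S(\kappa)\ge a+b=\varepsilon^*.
\]
This proves \eqref{ident}.
\end{proof}

\begin{remark}
Under unrestricted dependence, Chi, Xu and Zhuang (2022) obtain a digital payoff. Knowing only that the dependence is positive thus changes the shape of the solution. If $Y$ is standard exponential and $\xi\ge0$, then $J(z)=\xi+(-\log z)_+$, and $X^*$ is a call spread on $-\log\rho$, possibly combined with a digital. By \eqref{ident}, independence is a worst case for $X^*$: its success probability under independence is guaranteed throughout $\cC_+$.
\end{remark}

\begin{remark}
One may instead impose the restriction $\cC_+$ on the pair $(\rho,Y)$. Payoffs that are decreasing functions of $\rho$ then have the same objective as in \eqref{port}, so $X^*$ is optimal among them.
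\end{remark}

\section{Optimal reinsurance design}\label{sec:re}

\subsection{Model setting}

An insurer with wealth $w_0$ faces an insurable loss $X\ge0$ with finite essential supremum $M$, and a background loss $Y$. Their survival copula lies in $\cC_+$. The insurer cedes $I(X)$, where $I$ belongs to the set $\mathcal I$ of increasing, $1$-Lipschitz functions with $I(0)=0$. It retains $R(X):=X-I(X)$ and pays the premium $\pi(I):=(1+\varrho)\EE[I(X)]$, with $\varrho\ge0$. The problem is
\begin{equation}\label{re}
\min_{I\in\mathcal I}\varepsilon(I),\qquad\varepsilon(I):=\max_{C\in\cC_+}\PP\big(w_0-Y-R(X)-\pi(I)<\xi\big).
\end{equation}
Put $S_Y:=1-F_Y$ and $s:=w_0-\xi-\pi(I)$. The failure set has height $\gamma(u)=S_Y(s-R(q_X(u)))$. For $0\le d\le e\le M$, the \emph{layer} $I_{d,e}$ is the contract $I_{d,e}(x):=\min\{(x-d)_+,e-d\}$.

\subsection{Optimal contracts}

The worst copula varies with the contract. Formula \eqref{dual} removes this difficulty, because it turns \eqref{re} into a joint minimization over $I$, $a$ and $b$. For fixed $(a,b)$, what remains resembles the problem with an independent background risk studied by Weng and Zhuang (2017). We solve it by a crossing argument in the style of Karlin and Novikoff (1963).

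\begin{thm}\label{thm:re}
Suppose that $Y$ has a bounded unimodal density. For every $I\in\mathcal I$ there is a layer with $\pi(I_{d,e})\le\pi(I)$ and $\varepsilon(I_{d,e})\le\varepsilon(I)$. Moreover, some layer solves Problem \eqref{re}.
\end{thm}

\begin{proof}
If $\varepsilon(I)=1$, take the empty layer. Otherwise let $(a,b)$ attain \eqref{dual}, so that $a<1$. With $\psi(z):=(S_Y(s-z)-b)_+$ we have
\begin{equation}\label{constraint}
\int_a^1\psi\big(R(q_X(u))\big)\dd u\le ab .
\end{equation}
The function $\psi$ is Lipschitz. By unimodality, a bounded version of $\psi'$ is increasing on $(-\infty,z_0]$ and decreasing on $[z_0,\infty)$, for some $z_0$.

Let $\bar x:=q_X(a)$. If $z_0\ge R(\bar x)$, put $\hat x:=\bar x$. Otherwise choose $\hat x\in[0,\bar x]$ with $R(\hat x)=\max\{z_0,0\}$. Then $k:=\psi'\circ R$ is increasing on $[0,\hat x]$ and decreasing on $[\hat x,\bar x]$. The nonempty sets $\{k>\lambda\}$ and $\{k\ge\lambda\}$ are therefore nested subintervals of $[0,\bar x]$ containing $\hat x$. Interpolate their endpoints linearly wherever the lengths jump, starting from $\{\hat x\}$. This gives nested intervals $[x_1,x_2]\ni\hat x$ of every length $l\in[0,\bar x]$, depending continuously on $l$. Each has a level $\lambda$ such that $k\ge\lambda$ on $(x_1,x_2)$ and $k\le\lambda$ on $[0,\bar x]\setminus[x_1,x_2]$.

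For each $l$, define
\[
d:=R(x_1),\qquad e:=x_2-R(x_2)+R(x_1),\qquad R_l(x):=x-I_{d,e}(x).
\]
Then $d\le x_1\le e\le x_2$. Since $R$ is increasing and $1$-Lipschitz,
\begin{equation}\label{cross}
R\le R_l\le d\ \text{ on }[0,x_1],\qquad d\le R_l\le R\ \text{ on }[x_1,x_2],\qquad R\le R_l\ \text{ on }[x_2,M].
\end{equation}
We claim that
\begin{equation}\label{tangent}
\psi(R_l(x))-\psi(R(x))\le\lambda\big(R_l(x)-R(x)\big),\qquad 0\le x\le\bar x .
\end{equation}
For $x\le x_2$, this follows from \eqref{cross}, because $\psi'\le\lambda$ on $(0,d)$ and $\psi'\ge\lambda$ on $(d,R(x_2))$. If $x_2<x\le\bar x$, then $\hat x<\bar x$, so $z_0\le R(\hat x)\le R(x)$. Hence $\psi'\le k(x)\le\lambda$ on $[R(x),\infty)$, and \eqref{tangent} follows again.

The integral $\int_a^1(R_l-R)(q_X(u))\dd u$ is continuous in $l$. By \eqref{cross} it is nonnegative at $l=0$ and nonpositive at $l=\bar x$. Fix an $l$ at which it vanishes. By \eqref{tangent}, $R_l$ satisfies \eqref{constraint}. For $u\le a$ we have $q_X(u)\ge x_2$, and so $R_l(q_X(u))\ge R(q_X(u))$. Thus $\EE[R_l(X)]\ge\EE[R(X)]$, that is, $\pi(I_{d,e})\le\pi(I)$. A smaller premium raises $s$ and lowers $\psi$. Therefore $(a,b)$ is feasible in \eqref{dual} for the layer, and $\varepsilon(I_{d,e})\le a+b=\varepsilon(I)$.

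Finally, \eqref{cont} shows that $\varepsilon(I_{d,e})$ is continuous on the compact triangle $0\le d\le e\le M$. So an optimal layer exists.
\end{proof}

\section{Conclusion}\label{sec:concl}

For two risks with arbitrary marginals, we have found the sharp tail bound under three classical notions of positive dependence, and under any Archimedean lower bound on mutual right tail increasingness. As in the unrestricted problem, only one scalar remains to be optimized. Under the assumptions of Sections~\ref{sec:port} and~\ref{sec:re}, positive dependence changes the shape of the optimal payoff and preserves that of the optimal reinsurance contract.

We have not solved the two decision problems for other generators, or the reinsurance problem for distortion premiums. The case of more risks is also open, and the literal analogue of \eqref{intro} is false. For four Bernoulli$(\eta)$ risks and $s=1$, it would give the bound $\eta\max_{0\le x\le1}(6x-8x^2+3x^3)<1.4\eta$. But two independent pairs of identical risks form a totally positive vector, and they give $2\eta-\eta^2$.

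\appendix
\section{A technical result}

\begin{lemma}\label{lem:dual}
For every open lower set $D$, the right-hand sides of \eqref{primal} and \eqref{dual} are equal.
\end{lemma}

\begin{proof}
Assume $D\neq\emptyset$. Let $H(p):=|D\cap(0,p)^2|$ for $p>0$, and let $\Psi$ be the maximum in \eqref{primal}. The integral in \eqref{dual} is the area of $D_{a,b}:=D\cap\{u>a,\,v>b\}$.

Suppose that $|D_{a,b}|\le ab$. If $p\ge\max\{a,b\}$, then $H(p)\le(a+b)p-ab+|D_{a,b}|\le(a+b)p$. For smaller $p$ we have $H(p)\le p^2\le(a+b)p$. Hence $\Psi\le a+b$.

Conversely, let $\delta(t)$ and $\gamma(t)$ be the width and height of $D$ at $t$, both set to zero for $t\ge1$. They are decreasing, and
\[
H(p)=\int_0^p\big(\min\{t,\delta(t)\}+\min\{t,\gamma(t)\}\big)\dd t .
\]
Let $p\in(0,1]$ attain $\Psi$. It also maximizes $H(p)/p$ over $(0,\infty)$, so $H'(p+)\le\Psi\le H'(p-)$. If $\delta(p+)$ or $\gamma(p+)$ exceeded $p$, then $D$ would contain a point with both coordinates above $p$, giving $H'(p+)=2p>\Psi$. So both are at most $p$, and we can choose
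\[
a\in\big[\delta(p+),\min\{p,\delta(p-)\}\big],\qquad b\in\big[\gamma(p+),\min\{p,\gamma(p-)\}\big],\qquad a+b=\Psi .
\]
Then $D$ contains $(0,a)\times(0,p)$ and $(0,p)\times(0,b)$, while $D_{a,b}\subseteq(0,p]^2$. Consequently $p\Psi=H(p)=(a+b)p-ab+|D_{a,b}|$, which gives $|D_{a,b}|=ab$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Av\'erous, J. and Dortet-Bernadet, J.-L. (2000). LTD and RTI dependence orderings. \emph{Canadian Journal of Statistics} 28.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \emph{Boletim da Sociedade Brasileira de Matem\'atica} 22.

Bignozzi, V., Puccetti, G. and R\"uschendorf, L. (2015). Reducing model risk via positive and negative dependence assumptions. \emph{Insurance: Mathematics and Economics} 61.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics} 2.

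Chi, Y. and Wei, W. (2018). Optimum insurance contracts with background risk and higher-order risk attitudes. \emph{ASTIN Bulletin} 48.

Chi, Y., Xu, Z. Q. and Zhuang, S. C. (2022). Distributionally robust goal-reaching optimization in the presence of background risk. \emph{North American Actuarial Journal} 26.

Dana, R.-A. and Scarsini, M. (2007). Optimal risk sharing with background risk. \emph{Journal of Economic Theory} 133.

De Vecchi, C., Nendel, M. and Vanduffel, S. (2026). Hidden dependence and aggregate tail risk. arXiv:2606.30193.

Embrechts, P., H\"oing, A. and Juri, A. (2003). Using copulae to bound the Value-at-Risk for functions of dependent risks. \emph{Finance and Stochastics} 7.

Esary, J. D. and Proschan, F. (1972). Relationships among some concepts of bivariate dependence. \emph{Annals of Mathematical Statistics} 43.

Fan, J. and Xu, Z. Q. (2026). Optimal insurance design with an intractable claim under dependence ambiguity. arXiv:2612.28862.

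Frandsen, B. R. and Lefgren, L. J. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). \emph{Quantitative Economics} 12.

He, X. D. and Zhou, X. Y. (2011). Portfolio choice via quantiles. \emph{Mathematical Finance} 21.

Juri, A. and W\"uthrich, M. V. (2002). Copula convergence theorems for tail events. \emph{Insurance: Mathematics and Economics} 30.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics} 13.

Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics} 37.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and its Applications} 26.

Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, 2nd edition. Springer.

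Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association} 84.

R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14.

Weng, C. and Zhuang, S. C. (2017). CDF formulation for solving an optimal reinsurance problem. \emph{Scandinavian Actuarial Journal} 2017.

Williamson, R. C. and Downs, T. (1990). Probabilistic arithmetic I: Numerical methods for calculating convolutions and dependency bounds. \emph{International Journal of Approximate Reasoning} 4.

\endgroup
\end{document}
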